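# Tight Guarantees for Scenario Consensus in Team Orienteering with Driver Consistency and Independent Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many delivery services assign each customer to a driver before the day's orders are known. Scenario consensus algorithms build this assignment from the solutions of deterministic scenarios, and their result is compared with the wait-and-see bound. We determine, up to constant factors, how much of that bound can be guaranteed with $M$ vehicles. We assume that customers order independently, that service is optional, and that the objective is the expected number of orders served.

When routes are restricted only by time windows, each with at most $H$ admissible service times, one solved scenario and one maximum flow give an assignment within a factor $O(\log(MH)/\log\log(MH))$ of the bound. For $H$ polynomial in $M$, no assignment rule has a better order. For arbitrary route constraints that are preserved when customers are dropped, the worst-case factor is $\Theta((\log M/\log\log M)^2)$. It is attained by a weighted voting rule that uses the solutions of all scenarios. Neither guarantee depends on the number of customers or on their order probabilities. Without independence, the worst-case factor is $M$.

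**Keywords:** consensus functions, stochastic team orienteering, driver consistency, Lagrangian duality, value of perfect information

## 1 Introduction

In home delivery and home care, customers want to be visited by a driver they know. The provider therefore divides its customers into territories in advance, and each day it routes every vehicle inside its own territory. Some orders are then lost that a free reassignment would have served.

A standard way to choose the territories is the Multiple Scenario Approach (MSA) of Bent and Van Hentenryck [3]. It solves sampled days separately and merges their solutions with a consensus function. Song et al. [19] apply it to team orienteering with driver consistency. Lagos [13] studies their problem with a wider family of scenario consensus algorithms, which includes progressive hedging and the Subgradient Algorithm (SA). In his experiments the SA never improves the bound of its first iteration, and he suggests that the remaining gap may be inherent in stochastic routing.

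We ask how large such a gap can be, and which consensus functions keep it as small as possible.

### 1.1 Preliminaries

There are $N$ customers and $M\ge2$ vehicles. A scenario is the set $S\subseteq[N]$ of customers who order. Unless stated otherwise, we make two assumptions.

**Assumption 1.** *The events $i\in S$ are independent, with probabilities $p_i\in(0,1]$.*

**Assumption 2.** *The customer sets that vehicle $m$ can serve, called its routes, form a nonempty family $\mathcal R_m$ that is closed under taking subsets.*

Assumption 2 allows capacities, skills and incompatibilities. It also allows time windows and shift limits when travel times satisfy the triangle inequality. Let
$$f_m(V):=\max\{|R| : R\in\mathcal R_m,\ R\subseteq V\}.$$
This function is monotone and subadditive. The *value* of a partition $(V_1,\dots,V_M)$ of the customers is $\mathbb E\sum_m f_m(V_m\cap S)$. The two-stage optimum and the wait-and-see bound are
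$$\mathrm{OPT}:=\max_{(V_m)}\ \mathbb E\sum_{m} f_m(V_m\cap S),\qquad \mathrm{WS}:=\mathbb E\max_{(V_m)}\sum_{m} f_m(V_m\cap S).$$

A *scenario solver* maps each $S$ to disjoint routes $R_m(S)\in\mathcal R_m$ contained in $S$. We write
$$Z:=\mathbb E\sum_m|R_m(S)|.$$
An exact solver has $Z=\mathrm{WS}$. Our guarantees are stated in terms of $Z$, so they also cover heuristic solvers.

Two elementary facts set the baseline. Their proofs are in Appendix A.1.

**Proposition 1.** *For identical vehicles, the Lagrangian dual of the non-anticipativity constraints on the customer–vehicle assignment variables has value $\mathrm{WS}$.*

**Proposition 2.** *Without Assumption 1, the supremum of $\mathrm{WS}/\mathrm{OPT}$ is $M$, even for identical vehicles.*

For identical vehicles, $\mathrm{WS}/\mathrm{OPT}$ is therefore both the cost of driver consistency and the duality gap left by the SA.

For $Q\ge2$, let $n(Q)$ be the least integer $n\ge8$ such that
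$$n(\ln n-1)\ge4\ln(1+Q).\tag{1}$$
As $Q\to\infty$, we have $n(Q)=\Theta(\log Q/\log\log Q)$.

### 1.2 Research Motivations and Contributions

Independence does not make scenario solutions resemble each other. If orders are rare, two scenarios may have almost no customers in common. A good route may also exist only because an unlikely group of customers ordered on the same day. Copying one scenario's routes is then of little use. We show that independence nevertheless reduces the factor $M$ of Proposition 2 to a polylogarithmic one, and we find its order.

1. **Time windows.** Suppose the only restrictions are a shift limit and time windows with at most $H$ admissible service times each. The Skeleton Algorithm solves one scenario and one maximum flow, and obtains expected value at least $Z/(80\,n(MH))$ (Theorem 1). There are instances with $H=1$, identical vehicles and symmetric travel times in which $\mathrm{WS}/\mathrm{OPT}=\Omega(n(M))$ (Theorem 2).

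2. **General constraints.** Under Assumptions 1 and 2 alone, the Reweighted Consensus Function obtains expected value at least $Z/(108\,n(M)^2)$ (Theorem 3). There are instances with identical vehicles in which $\mathrm{WS}/\mathrm{OPT}=\Omega(n(M)^2)$ (Theorem 4).

Theorems 2 and 4 bound the value of every assignment. They therefore apply to progressive hedging and to exact methods as well.

Our model differs from that of [13, 19]. Their subscription customers must be served every day, and their objective subtracts travel costs. We cover neither feature. We do allow the customers who are tied to a driver to order at random. The rule of Theorem 3 uses the solutions of all scenarios, and we claim no polynomial running time for it. Our constants are large, so the results describe growth rates and do not give useful numerical bounds for small fleets.

Section 2 reviews related work. Section 3 proves two lemmas used by both algorithms. Sections 4 and 5 treat time windows and general constraints, and Section 6 concludes.

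## 2 Literature Review

Driver consistency is studied by Groër et al. [11], and under uncertain demand by Spliet and Dekker [20] and Song et al. [19]. These works develop formulations and algorithms and assess them computationally. Carlsson [4] designs asymptotically balanced territories in the plane. The consensus functions in [3, 13, 19] select a scenario solution that resembles the others. Mercier and Van Hentenryck [14] bound the loss of related sampling algorithms in terms of an anticipatory gap of the instance. Here we bound the gap to perfect information itself.

Carøe and Schultz [5] introduced dual decomposition for stochastic integer programs. Dey et al. [6] recently proved small gaps for two-stage packing programs with random coefficients and a fixed number of constraints per scenario. Our route constraints are worst-case, and only the orders are random.

With independent customers, one sampled scenario gives a constant-factor approximation for the a priori traveling salesman problem [10, 18]. The Skeleton Algorithm shares the idea of a sampled master route. Those analyses serve every customer and pay for detours, which hard time windows may forbid.

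If every $f_m$ is submodular, the correlation gap [1] gives $\mathrm{WS}/\mathrm{OPT}\le e/(e-1)$, but routing functions are generally not submodular. Dughmi et al. [7] study the related problem of selecting a sparse set of elements before learning which are active. For either of our two classes, we know of no earlier bound that depends only on $M$ (and $H$) and has smaller order than $M$.

Our proofs use several known ideas. The resampling argument of Lemma 1 and the second-moment computation in Lemma 2 come from the proof by Mossel et al. [16] of the spread lemma of [2, 9]. Conditioning on a few random coordinates to remove correlations is the pinning method of [15, 17]. We use a noisy form of it in which the noise itself describes a territory. Resolving competing claims at random is standard in welfare maximization [8]. The covering procedure in Theorem 4 is due to Kleitman and Winston [12].

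## 3 Noisy Samples of a Scenario Solution

Both analyses take a small sample $T$ of a scenario solution, add a random noise set $W$, and observe only $Y=T\cup W$. The first lemma says that either the noise contains large feasible sets, or $T$ can almost be recovered from $Y$.

**Lemma 1.** *Let $\mathcal F$ be a family of subsets of a finite set, closed under taking subsets. Let $T$ be a random member of $\mathcal F$, let $W$ be a random set, and put $Y=T\cup W$ and $\pi_e=\mathbb P(e\in T\mid Y)$. Then*
$$\sum_e\mathbb E[\pi_e(1-\pi_e)]\le\mathbb E\max\{|F|:F\in\mathcal F,\ F\subseteq W\}.$$

*Proof.* Given $Y$, draw $T'$ from the conditional law of $T$, independently of $(T,W)$. The left side equals $\mathbb E|T'\setminus T|$. Since $T'\subseteq Y$, the set $T'\setminus T$ is a member of $\mathcal F$ contained in $W$. □

The second lemma says that $Y$ predicts few of the orders outside the sampled part. The noise is what makes this bound independent of $N$ and of the $p_i$.

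**Lemma 2.** *Fix $B\subseteq[N]$ and $Q\ge2$, and let $n=n(Q)$. Let $E$ be a finite ordered set in which each element $e$ is owned by a customer $i(e)\notin B$. Let $T\subseteq E$ be a random set whose elements are owned by distinct customers of $S$.*

*Build $Y$ by scanning $E$. Include $e$ if $e\in T$. Otherwise include it with probability $\omega_e$, using a fresh coin, where $\omega_e\in[p_{i(e)}/Q,1]$ is a function of the part of $Y$ already built. Put $s_i=\mathbb P(i\in S\mid Y)$. Then*
$$\sum_{i\in B}\mathbb E\big[s_i\mathbf 1\{s_i\ge np_i\}\big]\le\frac n4\,\mathbb E|T|.$$

*Proof.* We bound the mutual information $I=I(S\cap B;Y)$ from both sides.

Let $P_0$ be the law of $Y$ when the scan is run with $T=\emptyset$. Given $T=t$, the law of $Y$ has density
$$\Lambda_t(Y)=\prod_{e\in t}\frac{\mathbf 1\{e\in Y\}}{\omega_e}$$
with respect to $P_0$. Given $S\cap B$, draw an independent copy $(S',T')$ of $(S,T)$, and let $\mathbb E'$ denote expectation over this copy. Replacing the marginal law of $Y$ by $P_0$ can only increase the average relative entropy that defines $I$. Hence
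$$I\le\mathbb E\ln\mathbb E'\Lambda_{T'}(Y).$$

By Jensen's inequality, we may move the expectation over the coins of the scan inside the logarithm. Fix $T$ and $T'$. Each factor of $\Lambda_{T'}$ with $e\in T\cap T'$ is at most $Q/p_{i(e)}$. The product of the other factors has mean one, by successive conditioning. Moreover, $e\in T'$ implies $i(e)\in S'$, and $S'\setminus B$ has the original product law whatever $S\cap B$ is. The owners of the elements of $T$ are distinct, so
$$I\le\mathbb E\ln\mathbb E'\prod_{e\in T:\ i(e)\in S'}\frac Q{p_{i(e)}}=\mathbb E\ln\prod_{e\in T}(1-p_{i(e)}+Q)\le\ln(1+Q)\,\mathbb E|T|.$$

In the other direction, independence of the orders gives
$$I\ge\sum_{i\in B}I(\mathbf 1\{i\in S\};Y)=\sum_{i\in B}\mathbb E\,d(s_i\|p_i),$$
where $d\ge0$ is the binary relative entropy. We have $d(s\|p)\ge s\ln(s/p)-s$, and this is at least $s(\ln n-1)$ when $s\ge np$. Now apply (1). □

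Our lower bounds use a standard estimate. Let $k>1$, and let $C_1,\dots,C_J$ be customer sets with at most $\mu$ expected orders each. Since $\mathbb E\,k^{|C_j\cap S|}\le e^{\mu k}$, Jensen's inequality gives
$$\mathbb E\max_j|C_j\cap S|\le\frac{\ln J+\mu k}{\ln k}.\tag{2}$$

## 4 Skeleton Algorithm

In this section the routes are defined by time windows. The travel times $t_{ij}$ among the depot and the customers include the service time at $i$. They satisfy the triangle inequality, with $t_{ii}=0$ and $t_{ij}>0$ for $i\ne j$, and they may be asymmetric. Vehicles leave the depot at time $0$, may wait, and must return by $t_{\max}$. Each customer has at most $H$ admissible service times. For integer data and windows $[\ell_i,u_i]$, we can take $H=\max_i(u_i-\ell_i+1)$.

### 4.1 Algorithm

A *stop* is a triple $(i,\tau,m)$ consisting of a customer, one of its admissible times, and a vehicle. A *schedule* is a set of stops with distinct customers that the fleet can carry out. By the triangle inequality, a set of stops is a schedule exactly when all its subsets of size at most two are. The scenario solver returns a schedule.

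List the stops of one vehicle in time order, starting with the depot at time $0$ and ending with the depot at time $t_{\max}$. Two consecutive entries $(a,\tau_a)$ and $(b,\tau_b)$ form a *slot* of that vehicle. Customer $i$ *fits* the slot if it has an admissible time in $[\tau_a+t_{ai},\ \tau_b-t_{ib}]$. For a schedule $C$, consider the maximum flow problem
$$\varphi(C):=\max\Big\{\sum_{i,g}z_{ig}\ :\ \sum_g z_{ig}\le p_i\ \ \forall i,\quad\sum_i z_{ig}\le1\ \ \forall g,\quad z\ge0\Big\},\tag{3}$$
with one variable for each slot $g$ of $C$ and each customer $i$ that fits $g$.

**Algorithm 1: Skeleton Algorithm.** Let $n=n(MH)$.

1. With probability $4/5$, assign the customers to independent uniformly random vehicles and stop.
2. Sample one scenario $S$ and obtain its schedule $R$ from the solver.
3. Keep each stop of $R$ independently with probability $1/(2n)$. Call the result $T$, the skeleton.
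4. Find an optimal flow $z$ for $\varphi(T)$.
5. Each customer $i$ independently chooses slot $g$ with probability $z_{ig}/p_i$ and joins the vehicle of that slot. Customers who choose no slot are assigned arbitrarily.

The stops of the skeleton need not be visited on later days. They serve to make customers from different slots compatible. Let $U_1$ be the expected value of the assignment in line 1, and $U_2$ that of the assignment in lines 2–5.

**Proposition 3.** *We have $U_2\ge\frac12\mathbb E\varphi(T)$.*

*Proof.* In a new scenario, the probability that some ordering customer has chosen slot $g$ is $1-\prod_i(1-z_{ig})\ge\frac12\sum_i z_{ig}$. Take one such customer from each slot that has one. These customers are distinct. By the triangle inequality, each vehicle can serve its own in the order of its slots. □

**Proposition 4.** *We have $\mathbb E\varphi(T)\ge Z/(8n)-8U_1$.*

*Proof.* We generate $T$ in an equivalent way. Put each customer in a set $A$ or a set $B$ by an independent fair coin. Mark each stop of $R$ independently with probability $1/n$. Let $T$ consist of the marked stops with customers in $A$, and $\bar T$ of those with customers in $B$.

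Let $W$ contain each possible stop $(i,\tau,m)$ with $i\in A$ independently with probability $p_i/(MH)$. Put $Y=T\cup W$, and define
$$\pi_e=\mathbb P(e\in T\mid B,Y),\qquad s_i=\mathbb P(i\in S\mid B,Y),\qquad C=\{e:\pi_e>1/2\}.$$
Any two stops of $C$ occur together in $T$ with positive conditional probability, so $C$ is a schedule.

*Step 1: $C$ is close to $T$.* For a fixed vehicle $m$, customers have a stop of that vehicle in $W$ independently, each with probability at most $p_i/M$. The largest schedule inside $W$ therefore has expected size at most $U_1$. Lemma 1, applied for each $B$, gives
$$\mathbb E|T\triangle C|=\sum_e\mathbb E\min\{\pi_e,1-\pi_e\}\le2U_1.\tag{4}$$

Deleting a stop from a schedule destroys two slots, and inserting a stop destroys one. Thus each of $T$ and $C$ has at most $2|T\triangle C|$ slots that the other lacks. Each slot carries at most one unit of flow, so
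$$\varphi(T)\ge\varphi(C)-2|T\triangle C|.\tag{5}$$

*Step 2: a random matching.* Consider each slot $g$ of $T$ during which its vehicle makes a stop of $\bar T$. Pair $g$ with the customer of the first such stop. This customer fits $g$.

Given the marked stops, their memberships in $T$ or $\bar T$ are independent fair coins. A marked stop produces a pair if it lies in $\bar T$ and the previous marked stop of its vehicle, if there is one, lies in $T$. The expected number of pairs is therefore at least $Z/(4n)$.

Discard the pair $(i,g)$ if $g$ is not a slot of $C$ or if $s_i\ge np_i$. Let $\mathcal M$ be the set of remaining pairs. The first rule discards at most $2|T\triangle C|$ pairs. Given $(B,Y)$, a customer $i\in B$ has a stop in $\bar T$ with probability at most $s_i/n$. By Lemma 2 with $Q=MH$, the second rule discards at most $\mathbb E|T|/4=Z/(8n)$ pairs in expectation. Hence
$$\mathbb E|\mathcal M|\ge\frac Z{8n}-2\,\mathbb E|T\triangle C|.\tag{6}$$

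*Step 3: a flow for $C$.* The schedule $C$ is determined by $(B,Y)$. Put $z_{ig}=\mathbb P((i,g)\in\mathcal M\mid B,Y)$. Each slot occurs in at most one pair, so $\sum_i z_{ig}\le1$. Also
$$\sum_g z_{ig}\le\frac{s_i}{n}\,\mathbf 1\{s_i<np_i\}\le p_i.$$
Thus $z$ is feasible in (3), and $\mathbb E\varphi(C)\ge\mathbb E|\mathcal M|$. Combining this with (4), (5) and (6) proves the claim. □

**Theorem 1.** *For time-window routing with independent orders, Algorithm 1 returns an assignment of expected value at least $Z/(80\,n(MH))$. It calls the scenario solver at most once, and otherwise runs in time polynomial in $N$, $M$, $H$ and the size of the data.*

*Proof.* Propositions 3 and 4 give $8U_1+2U_2\ge Z/(8n)$. The expected value of the algorithm is $(4U_1+U_2)/5\ge Z/(80n)$. Problem (3) has $N$ customers and at most $N+M$ slots. □

### 4.2 A Matching Instance

**Theorem 2.** *For every sufficiently large $M$ there is a time-window instance with identical vehicles, symmetric travel times, $H=1$ and equal order probabilities, in which*
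$$\mathrm{WS}/\mathrm{OPT}=\Omega(\log M/\log\log M).$$

*Proof.* Let $k$ be the largest integer with $M_0:=k^{5k-2}\le M$, so that $k=\Theta(\log M/\log\log M)$. Put $d=k^5$ and $p=k^{-2}$.

Consider the graph with vertices $(\ell,w)$, where $\ell\in[k]$ is a layer and $w\in[d]^k$ is a word. Join $(\ell,w)$ to $(\ell+1,w')$ when the last $k-1$ symbols of $w$ are the first $k-1$ symbols of $w'$. The customers are the vertices of $\lfloor M/M_0\rfloor$ disjoint copies of this graph, and each orders with probability $p$. Thus $N\le k^3M$.

The travel time between customers is their graph distance, truncated at $2k$. The depot is at distance $k$ from every customer. Layer $\ell$ is served at time $k+\ell$, and $t_{\max}=3k$. A set of customers is a route exactly when it lies on a path whose layers increase. Such a path is determined by its two ends, because their words together contain all its symbols.

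*The wait-and-see bound.* Each layer of a copy has $M_0$ expected orders. The edges between consecutive layers form disjoint complete bipartite graphs with $d$ vertices on each side. In each of these, match as many ordering customers as possible. The expected number left unmatched on the later side is at most $\sqrt{dp}=dp\,k^{-3/2}$.

These matchings partition the orders of a copy into increasing paths. Each path starts in the first layer or at an unmatched customer. The expected excess of the number of paths over $M_0$ is therefore at most $\sqrt{M_0}+M_0/\sqrt k=o(M_0)$. A path has at most $k$ customers, so $M_0$ vehicles serve $(1-o(1))kM_0$ orders in expectation. Summing over the copies gives $\mathrm{WS}\ge kM/3$ for large $M$.

*The optimum.* Let $|V|\le k^3$. Every route in $V$ lies on one of at most $k^6$ increasing paths with both ends in $V$. Each path has at most $1/k$ expected orders, so (2) gives $\mathbb E f_m(V\cap S)\le7$. Any $M$ territories can be cut into at most $2M$ pieces of size at most $k^3$. By subadditivity, $\mathrm{OPT}\le14M$. □

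## 5 Reweighted Consensus Function

Under general constraints, pieces of different routes cannot be joined, so slots are no longer available. We replace them by a weighted vote among the scenario solutions.

### 5.1 Algorithm

Each vehicle draws a pilot route. Over several rounds, scenarios gain weight when their routes agree with noisy samples of the pilot. The vehicle then claims customers according to the vote in a random round. The rule uses only the order probabilities and the scenario solutions.

**Algorithm 2: Reweighted Consensus Function.** Let $n=n(M)$. Run lines 1–4 independently for each vehicle $m$.

1. Sample a scenario $S$ and let $R=R_m(S)$. Independently put each customer in a group: $B$ with probability $1/2$, or one of $A_1,\dots,A_n$ with probability $1/(2n)$ each.
2. Give each scenario $\tilde S$ its probability as its weight. Let $q_i^0$ be the weighted share of the scenarios with $i\in R_m(\tilde S)$.
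3. For $j=1,\dots,n$:
   - Put $v_i^j=\min\{1,\max\{1/M,\ q_i^{j-1}/p_i\}\}$ and $\omega_i^j=p_iv_i^j$ for every customer $i$.
   - Let $T^j$ contain each $i\in R\cap A_j$ with probability $1/n$, and let $W^j$ contain each $i\in A_j$ with probability $\omega_i^j$, using independent coins. Put $Y^j=T^j\cup W^j$.
   - Multiply the weight of each $\tilde S$ by
   $$\prod_{i\in R_m(\tilde S)\cap A_j}\Big(1-\frac1n+\frac{\mathbf 1\{i\in Y^j\}}{n\omega_i^j}\Big),$$
   and let $q_i^j$ be the new shares.
4. Choose $j\in[n]$ uniformly, and claim each customer $i$ independently with probability $v_i^j$.
5. Assign each customer to a uniformly random vehicle among those that claim it. Assign unclaimed customers arbitrarily.

The reweighting is Bayes' rule, so
$$q_i^j=\mathbb P(i\in R\mid\text{groups},Y^1,\dots,Y^j).$$
This share depends on the groups only through $A_1,\dots,A_j$.

For the next three propositions, fix a vehicle $m$ and put $L=\mathbb E|R|$. Let $V^j$ be the set it claims if round $j$ is chosen. Put $U^j=\mathbb E f_m(V^j\cap S')$, where $S'$ is a new scenario. We first show that if $U^j$ is small, then round $j$ gives large shares to most customers of the pilot route.

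**Proposition 5.** *For every $j\in[n]$,*
$$\sum_i\mathbb P\big(i\in R\cap B,\ q_i^j\le n\omega_i^j\big)\le3n^2U^j.$$

*Proof.* Condition on the groups and on $Y^1,\dots,Y^{j-1}$. Then $W^j$ has the law of $A_j\cap V^j\cap S'$. Let $\pi_i$ be the conditional probability of $i\in T^j$ given also $Y^j$. Applying Lemma 1 and averaging gives
$$\sum_i\mathbb E[\pi_i(1-\pi_i)]\le U^j.$$

For $i\in A_j$, let $\tilde q_i$ be the probability of $i\in R$ given the groups, $Y^1,\dots,Y^{j-1}$ and $Y^j\setminus\{i\}$. Given this information, the events $i\in T^j$ and $i\in W^j$ are independent, with probabilities $t=\tilde q_i/n\le1/2$ and $\omega=\omega_i^j$. The conditional mean of $\pi_i(1-\pi_i)$ is therefore
$$\frac{t(1-t)\omega}{t+(1-t)\omega},$$
which is at least $t/3$ when $t\le\omega$. It follows that
$$\sum_i\mathbb P\big(i\in R\cap A_j,\ \tilde q_i\le n\omega_i^j\big)\le3nU^j.$$

Now fix the groups of all other customers and move $i$ from $A_j$ to $B$. This changes neither the joint law of $(R,Y^1,\dots,Y^{j-1},Y^j\setminus\{i\})$ nor the way $\omega_i^j$ depends on these sets. After the move, the conditional probability that defined $\tilde q_i$ is $q_i^j$. Since $\mathbb P(i\in B)=n\,\mathbb P(i\in A_j)$, the claim follows. □

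On the other hand, few shares can become much larger than the order probabilities.

**Proposition 6.** *For every $j\in[n]$,*
$$\sum_i\mathbb P\big(i\in R\cap B,\ q_i^j\ge np_i\big)\le L/8.$$

*Proof.* Fix the groups. Apply Lemma 2 with $Q=M$ and $T=T^1\cup\dots\cup T^j$, scanning $A_1,\dots,A_j$ in this order. Since $R\subseteq S$, we have $q_i^j\le s_i$. Hence
$$\sum_{i\in B}\mathbb P(i\in R,\ q_i^j\ge np_i)=\sum_{i\in B}\mathbb E\big[q_i^j\mathbf 1\{q_i^j\ge np_i\}\big]\le\frac n4\,\mathbb E|T|.$$
Averaging over the groups gives $\mathbb E|T|\le L/(2n)$, which proves the claim. □

The shares cannot keep growing for $n$ rounds, so an average round must give a good territory.

**Proposition 7.** *The average $\bar U=\frac1n\sum_jU^j$ is at least $L/(36n^2)$.*

*Proof.* Define
$$r_i^j=\min\{n,\max\{1/M,\ q_i^j/p_i\}\},\qquad\Phi_j=\mathbb E\sum_{i\in R\cap B}\ln r_i^j.$$
Since $\mathbb E|R\cap B|=L/2$,
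$$\Phi_n-\Phi_0\le\frac L2\ln(Mn).\tag{7}$$

We first bound the decreases in round $j$. For $i\in R$, the shares are almost surely positive and $\ln(r_i^j/r_i^{j-1})\ge-\ln^+(q_i^{j-1}/q_i^j)$. Using $\ln^+x\le x/e$, the expected total decrease is at most
$$\sum_i\mathbb E\Big[\mathbf 1\{i\in B\}\,q_i^j\ln^+\frac{q_i^{j-1}}{q_i^j}\Big]\le\frac1e\sum_i\mathbb E\big[\mathbf 1\{i\in B\}\,q_i^{j-1}\big]=\frac L{2e}.$$

Next suppose that $n\omega_i^j<q_i^j<np_i$. Then $v_i^j<1$, so $v_i^j=r_i^{j-1}$, and $r_i^j=q_i^j/p_i>n\,r_i^{j-1}$. By Propositions 5 and 6, the expected number of such customers in $R\cap B$ is at least $3L/8-3n^2U^j$. Thus
$$\Phi_j-\Phi_{j-1}\ge\Big(\frac{3L}8-3n^2U^j\Big)\ln n-\frac L{2e}.$$

Sum over $j$, use (7), and divide by $n\ln n$:
$$3n^2\bar U\ge\frac L2\Big(\frac34-\frac1{e\ln n}-\frac{\ln M}{n\ln n}-\frac1n\Big)\ge\frac L2\Big(\frac34-0.18-\frac14-\frac18\Big)\ge\frac L{12}.$$
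The second inequality uses $n\ge8$ and (1). □

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 returns an assignment of expected value at least $Z/(108\,n(M)^2)$. In particular,*
$$\mathrm{WS}/\mathrm{OPT}=O\big((\log M/\log\log M)^2\big).$$
*The vehicles need not be identical.*

*Proof.* For vehicle $m$ we have $\mathbb E q_i^j=\mathbb P(i\in R_m(S))$. It therefore claims customer $i$ with probability at most $1/M+\mathbb P(i\in R_m(S))/p_i$. The routes of a scenario are disjoint subsets of $S$, so these bounds sum to at most $2$ over the vehicles.

Fix the set $V$ claimed by vehicle $m$, a new scenario $S'$, and a largest route inside $V\cap S'$. The other vehicles claim independently of these. By Jensen's inequality, each customer of this route is assigned to $m$ with probability at least $1/(1+2)$. Those assigned to $m$ still form a route. By Proposition 7, vehicle $m$ serves at least $\mathbb E|R_m(S)|/(108n^2)$ orders in expectation. Summing over $m$ completes the proof. □

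### 5.2 A Matching Instance

The square in Theorem 3 cannot be removed. Our instance combines two losses. With perfect information, a vehicle finds blocks of customers who have all ordered, and it finds many such blocks that are mutually compatible. Within a fixed territory it can do neither.

**Theorem 4.** *For every sufficiently large $M$ there is an instance satisfying Assumptions 1 and 2, with identical vehicles and equal order probabilities, in which*
$$\mathrm{WS}/\mathrm{OPT}=\Omega\big((\log M/\log\log M)^2\big).$$

*Proof.* Let $k$ be the largest integer with $k^{7k}\le M$. Put
$$p=k^{-3},\qquad h=\lceil k^2\ln k\rceil,\qquad L=kh,\qquad N=MLk^3.$$
Then $k=\Theta(\log M/\log\log M)$ and $\ln N=O(k\ln k)$. Each customer orders with probability $p$, so $\mathbb E|S|=ML$.

Let $\Gamma$ be a random graph on the index set $[N/k]$, with independent edges of probability $1/k$. For each $t\in[M]$, independently partition the customers uniformly at random into blocks $D_{t,1},\dots,D_{t,N/k}$ of size $k$. A route, for any vehicle, is a subset of $\bigcup_{a\in I}D_{t,a}$ for some $t$ and some independent set $I$ of $\Gamma$.

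*Step 1: the wait-and-see bound.* Divide the indices into $h$ batches of size $Mk^3$. For each $t$, go through the batches in order. From each batch, take the first index $a$ that has $D_{t,a}\subseteq S$ and no neighbor among the indices already taken.

Over the randomness of $S$ and $\Gamma$, the indices of a batch qualify independently, given the earlier choices. Each does so with probability at least $p^k(1-1/k)^h\ge k^{-6k}$. The procedure therefore fails with probability at most $h\exp(-k^k)=o(1)$. Let $R_t$ be the resulting route of size $L$, or the empty set in case of failure.

Given $S$ and $\Gamma$, the routes $R_t$ are independent and identically distributed. Let $\sigma$ be their conditional success probability. By symmetry, each customer of $S$ lies in $R_t$ with probability $\sigma L/|S|$. Their union has conditional expected size at least
$$|S|\big(1-e^{-\sigma ML/|S|}\big)\ge(1-1/e)\min\{|S|,\sigma ML\}.$$
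The fleet can serve this union. Both $\sigma$ and $|S|/(ML)$ tend to one in probability. Hence the average of $\mathrm{WS}$ over the construction is at least $(1-1/e-o(1))ML$.

*Step 2: fixing the instance.* Let $s_0=\lceil32k\ln N\rceil+1$. By the Chernoff bound, a given set of $s\ge s_0$ indices spans fewer than $s(s-1)/(4k)$ edges with probability at most
$$\exp\big(-s(s-1)/(16k)\big)\le N^{-2s}.$$
With probability $1-o(1)$ no such set exists. Since always $\mathrm{WS}\le ML$, we can fix an instance that has no such set and has $\mathrm{WS}\ge ML/2$.

*Step 3: covering the routes of a territory.* Fix $t$ and a set $V$ with $|V|\le N/M\le k^7$. Let $X_0$ be the set of indices $a$ for which $D_{t,a}$ meets $V$, so $|X_0|\le k^7$. Given an independent set $I\subseteq X_0$, start with $X=X_0$ and repeat the following while $|X|\ge s_0$:

- Take the first vertex of maximum degree in $\Gamma[X]$.
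- If it is not in $I$, delete it from $X$.
- If it is in $I$, record it, and delete it and its neighbors from $X$.

By Step 2, each recording removes at least a fraction $1/(2k)$ of $X$. So at most $r=1+14k\ln k$ vertices are recorded. The recorded set determines the whole run, and $I$ is contained in the union of the recorded set and the final $X$.

Taking all $t$ together, every route inside $V$ is therefore contained in one of at most
$$M(k^7+1)^r=\exp\big(O(k\ln^2k)\big)$$
customer sets. Each has size at most $k(r+s_0)=O(k^3\ln k)$, and hence $O(\ln k)$ expected orders. By (2), $\mathbb E f_m(V\cap S)=O(k\ln k)$.

Any $M$ territories can be cut into at most $2M$ pieces of size at most $N/M$. Hence $\mathrm{OPT}=O(Mk\ln k)$, while $\mathrm{WS}\ge\frac12Mk^3\ln k$. The ratio is $\Omega(k^2)$. □

### 5.3 Connection with the Skeleton Algorithm

1. Both algorithms lose one factor $n$ because they sample only a fraction of order $1/n$ of a solution. By Lemma 2, a noisy sample of that size predicts few of the day's other orders. With time windows, the whole sample can be used at once. Under general constraints it is spread over $n$ rounds, and only one round is used.

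2. Both guarantees extend to customer prizes in $[1,\rho]$, with an additional factor $2(1+\log_2\rho)$. Choose one dyadic prize class uniformly at random and delete all other customers from the solver's routes.

3. Both guarantees remain valid if some customers are on-demand customers whom any vehicle may serve. This leaves $\mathrm{WS}$ unchanged and cannot decrease the value of an assignment.

## 6 Conclusions and Future Work

With independent orders, optional service and equal prizes, the worst-case cost of driver consistency is $\Theta((\log M/\log\log M)^2)$ over route families closed under subsets. It is $\Theta(\log M/\log\log M)$ for time windows whose number of service times is polynomial in $M$. For identical vehicles, these are also the worst-case duality gaps of scenario decomposition. Both orders are attained from uncoordinated scenario solutions, without multiplier updates.

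Three questions remain open. The first is whether the dependence on $H$ can be removed from Theorem 1; Theorem 3 limits the loss to the square for every $H$. The second is whether the gap is bounded by a constant for symmetric travel times when a shift limit is the only constraint. The third is which other route constraints allow a polylogarithmic guarantee from polynomially many scenarios.

## A Appendix

### A.1 Mathematical Proofs

*Proof of Proposition 1.* Write an assignment as $x\in\{0,1\}^{N\times M}$, and let $F_S(x)$ be the number of orders it serves in scenario $S$. The dual minimizes
$$\mathbb E\max_x\{F_S(x)-\lambda_S^\intercal x\}$$
over multipliers with $\mathbb E\lambda_S=0$. At $\lambda=0$ its value is $\mathrm{WS}$.

For any $\lambda$, take an optimal assignment for $S$ and permute the vehicles uniformly at random. This preserves $F_S$, and every entry of the mean assignment is $1/M$. The inner maximum is therefore at least $\max_xF_S(x)-\lambda_S^\intercal\mathbf 1/M$, whose expectation is $\mathrm{WS}$. □

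*Proof of Proposition 2.* Take an exact solver, and give all customers to the vehicle with the largest $\mathbb E|R_m(S)|$. This shows that $\mathrm{OPT}\ge\mathrm{WS}/M$.

For tightness, let $r$ be a prime and let the customers be the points of $\mathbb F_r^2$. The routes are the subsets of nonvertical lines. Let $S$ be the union of $M$ independent uniformly random nonvertical lines. Two such lines share one point in expectation, so $\mathrm{WS}=\mathbb E|S|\ge Mr-M^2$.

Fix a territory $V$. The points of a random line at different abscissas are pairwise independent. Its intersection with $V$ therefore has mean $|V|/r$ and variance at most $r$. A line that is not among the $M$ chosen ones meets $S$ in at most $M$ points. Hence
$$\mathbb E f_m(V\cap S)\le M+|V|/r+\sqrt{Mr}.$$
Summing over the territories gives $\mathrm{OPT}\le r+M^2+M\sqrt{Mr}$. The ratio $\mathrm{WS}/\mathrm{OPT}$ thus tends to $M$ as $r\to\infty$. □
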